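\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb,bm}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sk}{\mathbb{S}_k}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Hb}{\mathcal{H}^{\beta}}

\title{Minimax Estimation of the Isometric Log-Ratio Depth for Point Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Isometric Log-Ratio (ILR) depth of Zhou, Ma and Wu orders the realizations of a temporal point process from typical to outlying. It depends on an unknown intensity, and its sample version has only been known to be uniformly consistent, for a Poisson process with Lipschitz intensity and a fixed number $k$ of events. We determine the minimax risk in the uniform norm. For $n$ realizations with a $\beta$-H\"older intensity bounded away from zero, we find its order for every $\beta>0$ and every $k$, with constants free of $k$. One estimator, which does not use $\beta$, attains this order for all $k\geq2$ at once. In the Lipschitz case, uniform consistency is possible if and only if $k=o(n^{2/3})$. For fixed $k\geq 2$ the risk is then asymptotic to $9(L/a^2)^{1/3}n^{-1/3}(\log n)^{-5/3}$, where $L$ is the Lipschitz constant and $a$ is the lower bound on the intensity. If the intensity may approach zero, the risk rises to $1/(2\log n)$, and this value is attained with no smoothness assumption. Finally, we obtain the minimax rate for inhomogeneous Markov interval processes, which are not Poisson.
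\end{abstract}

\section{Introduction} \label{sec:intro}

This paper asks how accurately the depth of a temporal point process can be learned from repeated observations. A realization of such a process is a finite list of event times, for example the spikes of a neuron in one trial. A depth assigns large values to typical realizations and small values to unusual ones. Since the law of the process is unknown, every ranking used in practice rests on an estimated depth.

Depth goes back to \citet{tukey} for multivariate data. For point processes, \citet{liu} proposed a generalized Mahalanobis depth, and \citet{qi} proposed a Dirichlet depth on the inter-event times and studied its consistency. \citet{zmw} derived the Isometric Log-Ratio (ILR) depth from the distribution of the transformed inter-event times. \citet{zw} applied it to medians, outlier detection and classification of spike trains, and \citet{shen} gave a related depth for processes observed up to the $k$-th event. \citet{fv} proved limit theorems for the half-space depth of an intensity measure, which ranks single points and not whole realizations.

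To our knowledge, the strongest large-sample result on the ILR depth is still Theorem 3.1 of \citet{zmw}. For a Poisson process with bounded Lipschitz intensity, it states that the depth computed from a histogram with about $n^{1/4}$ bins converges in probability, uniformly over realizations with $k$ events. The theorem gives no rate, keeps $k$ fixed, and does not cover dependence on the history. A sharp rate cannot be read off from the uniform error of the cumulative intensity, because the depth involves the logarithm of the mass of arbitrarily short intervals.

Our approach is a stability inequality that separates two sources of error. Short inter-event intervals act through their largest relative error, damped by a squared logarithm. The other intervals act through the Euclidean norm of their relative errors. The inequality leads to the following improvements, each with a matching lower bound: 1) The minimax rate is found jointly in the sample size and the cardinality, for every H\"older smoothness. 2) A single adaptive estimator attains it for all $k\geq2$, and is also optimal for the overall depth on the whole space of realizations. 3) The exact constant is found for smoothness at most one, which includes the Lipschitz case. 4) The exact constant is also found when the intensity has no positive lower bound, with or without smoothness. 5) The minimax rate is found for a non-Poisson model.

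Section \ref{sec:methods} recalls the depth, proves the stability inequality and constructs the estimator. Section \ref{sec:asym} presents the asymptotic results, and Section \ref{sec:future} closes with open questions. The longer proofs are collected in the appendices.

\section{Depth Methods} \label{sec:methods}

This section fixes the notation and develops the tools used in Section \ref{sec:asym}.

\subsection{Depth and risk for point process}

We rescale the time domain to $[0,1]$. Let $\Sk=\{\bm s:0\leq s_1\leq\dots\leq s_k\leq1\}$ and $\mathbb S=\bigcup_{k\geq0}\Sk$. Throughout, $m=k+1$, $s_0=0$, $s_m=1$ and $I_i=(s_{i-1},s_i]$. Put $\phi(x)=x-1-\log x\geq0$.

\begin{definition}[\citealp{zmw}] \label{def:depth}
For $\bm p\in(0,\infty)^m$, let $x_i=mp_i/\sum_jp_j$ and
\[
U(\bm p)=-\sum_{i=1}^m\log x_i=\sum_{i=1}^m\phi(x_i),\qquad \mathcal D(\bm p)=\frac1{1+U(\bm p)} .
\]
Set $\mathcal D(\bm p)=0$ if some $p_i=0$. For a conditional intensity $\lambda(t|H_t)$, the ILR depth of $\bm s\in\Sk$ given its cardinality is $D_\lambda(\bm s)=\mathcal D(\bm p)$, where $p_i=\int_{I_i}\lambda(t|H_t)\,dt$ and $H_t$ is the history of $\bm s$.
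\end{definition}

We write $U_\lambda(\bm s)$ for the corresponding value of $U$, and $D_1$, $U_1$ when the intensity is constant. The data are $n$ independent realizations. The minimax risk over a class $\mathcal F$ of intensities is
\[
\Risk_{n,k}(\mathcal F)=\inf_{\hat D}\sup_{\lambda\in\mathcal F}\E_\lambda\|\hat D-D_\lambda\|_{\Sk},
\]
where $\|\cdot\|_{\Sk}$ is the supremum norm on $\Sk$. The infimum is over all estimators, whether or not they are of plug-in form.

Fix $0<a<R$ and $L,\beta>0$, and let $\beta_0=\lceil\beta\rceil-1$. The class $\Hb$ consists of the Poisson intensities with
\[
a\leq\lambda\leq R,\qquad |\lambda^{(\beta_0)}(t)-\lambda^{(\beta_0)}(u)|\leq L|t-u|^{\beta-\beta_0}.
\]
In the Poisson case the pooled process $N$ of all observed events is sufficient, and it is Poisson with intensity $n\lambda$. The letters $c,C$ denote positive constants that depend only on the fixed parameters. They do not depend on $n$ or $\lambda$, nor on $k$ unless $k$ is said to be fixed. The sample size is always assumed to exceed such a constant.

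\subsection{Stability of the ILR depth}

The next inequality is deterministic and its constants do not involve $m$. It applies to history-dependent intensities as well.

\begin{prop} \label{prop:stab}
Let $\bm p,\bm q\in(0,\infty)^m$ satisfy $\theta_i=\log(q_i/p_i)\in[-1,1]$, and let $x_i=mp_i/\sum_jp_j$. For every $F\subset\{i:x_i\leq e^{-4}\}$,
\[
|\mathcal D(\bm q)-\mathcal D(\bm p)|\leq\max_{i\in F}\frac{|\theta_i|}{(\log(1/x_i)-3)^2}+\Big(\sum_{i\notin F}\theta_i^2\Big)^{1/2},
\]
where an empty maximum is $0$.
\end{prop}
\begin{proof}
For $t\in[0,1]$ put $y_i=mp_ie^{t\theta_i}/\sum_jp_je^{t\theta_j}$ and $U=\sum_i\phi(y_i)$. Then
\[
\frac{d}{dt}\frac1{1+U}=-\frac{\sum_i(y_i-1)\theta_i}{(1+U)^2}.
\]
For $i\in F$ we have $y_i\leq e^2x_i<1$, so $|y_i-1|\leq1$ and $\phi(y_i)\geq\log(1/x_i)-3\geq1$. Hence $\sum_{i\in F}|y_i-1||\theta_i|$ is at most the maximum in the statement times $\sum_i\phi(y_i)^2\leq U^2$.

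For the other indices, use $\phi(y)=\int_1^y(u-1)u^{-1}du\geq(y-1)^2/(2\max(1,y))$ and $\max(1,y)\leq2(1+\phi(y))$. These give $\sum_i(y_i-1)^2\leq4U(1+U)\leq(1+U)^4$. Apply the Cauchy--Schwarz inequality and integrate over $t$.
\end{proof}

Let $\bar f_I$ be the average of a function $f$ over an interval $I$. Put $\delta=a/(e^4Rm)$ and $\ell(w)=1+\log_+(\delta/w)$, and define two seminorms
\[
A_k(f)=\sup_{|I|\leq\delta}\frac{|\bar f_I|}{\ell(|I|)^2},\qquad B_k(f)=\sup_{\mathcal I}\Big(\sum_{I\in\mathcal I}\bar f_I^{\,2}\Big)^{1/2}.
\]
Here $\mathcal I$ ranges over the families of disjoint intervals that are all longer than $\delta$.

\begin{prop} \label{prop:AB}
If $a\leq\lambda\leq R$ and $\|\Delta\|_\infty\leq a/2$, then $\|D_{\lambda+\Delta}-D_\lambda\|_{\Sk}\leq\frac2a\{A_k(\Delta)+B_k(\Delta)\}$.
\end{prop}
\begin{proof}
If some $I_i$ is empty, both depths vanish. Otherwise $|\theta_i|\leq2|\bar\Delta_{I_i}|/a\leq1$ and $x_i\leq e^{-4}|I_i|/\delta$. Take $F=\{i:|I_i|\leq\delta\}$ in Proposition \ref{prop:stab}, and note that $\log(1/x_i)-3\geq\ell(|I_i|)$ on $F$.
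\end{proof}

Both seminorms are small on oscillating functions.

\begin{prop} \label{prop:cancel}
For every $f$, $A_k(f)\leq\|f\|_\infty$ and $B_k(f)\leq\delta^{-1/2}\|f\|_2$. If $f$ integrates to zero on each bin of a regular partition of width $w\leq\delta$, then
\[
A_k(f)\leq\frac{C\|f\|_\infty}{\ell(w)^2},\qquad B_k(f)^2\leq\frac{2w}{\delta^2}\max_E\int_Ef^2,
\]
where $E$ ranges over the unions of at most $2/\delta$ bins.
\end{prop}
\begin{proof}
The first two bounds follow from $\ell\geq1$ and the Cauchy--Schwarz inequality. Under the extra assumption, only the two end bins of $I$ contribute to $\int_If$. If $|I|\leq\sqrt{w\delta}$, then $\ell(|I|)\geq\ell(w)/2$. Otherwise $|\bar f_I|\leq2\sqrt{w/\delta}\,\|f\|_\infty\leq C\|f\|_\infty/\ell(w)^2$. This bounds $A_k$. A family $\mathcal I$ has at most $2/\delta$ end bins. If $E$ is their union, then $\bar f_I^{\,2}\leq2w\delta^{-2}\int_{I\cap E}f^2$, and we sum over $I\in\mathcal I$.
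\end{proof}

\subsection{Adaptive depth estimation for inhomogeneous Poisson process}

Fix an integer $d\geq1$. Let $P_j$ be the orthogonal projection of $L^2[0,1]$ on the functions that are polynomials of degree less than $d$ on each of $2^j$ equal bins. Put $Q_0=P_0$ and $Q_j=P_j-P_{j-1}$, and let $W_j$ be the range of $Q_j$. The \emph{cells of level $j$} are the $M_j=\max(1,2^{j-1})$ equal bins of $[0,1]$.

By translation and scaling, $W_j$ has an orthonormal basis with $d$ functions $\varphi$ supported on each cell and $\|\varphi\|_\infty\leq C\sqrt{M_j}$. These are the multiwavelets of \citet{alpert}, and they integrate to zero when $j\geq1$. The unbiased estimate of $Q_j\lambda$ is $Y_j=\sum_\varphi(n^{-1}\int\varphi\,dN)\varphi$. Algorithm \ref{alg:main} shrinks it level by level. For $d=1$ the resulting intensity estimate is a histogram.

\begin{algorithm}[ht!]
\caption{Adaptive ILR depth estimation}
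\label{alg:main}
\begin{algorithmic}
\STATE{\textbf{Input}: The pooled process $N$; the integer $d$; a large enough constant $\kappa=\kappa(d,R)$.}
\STATE{- Let $J$ be the largest integer with $2^J\leq n/\log n$;}
\FOR{each $j=0,1,\dots,J$}
\STATE{- Call $f\in W_j$ feasible if, for all $1\leq q\leq M_j$ and all unions $E$ of $q$ cells of level $j$,
\[
n\int_E(f-Y_j)^2\leq\kappa\{q\log(eM_j/q)+\log n\};
\]}
\STATE{- Let $\hat f_j$ be the feasible function of least supremum norm, with ties broken by least $L^2$ norm;}
\ENDFOR
\STATE{\textbf{Output}: $\hat\lambda=\max(0,\sum_{j\leq J}\hat f_j)$ and the depth $D_{\hat\lambda}$.}
\end{algorithmic}
\end{algorithm}

\begin{remark}
The feasible set is compact and convex and contains $Y_j$, so $\hat f_j$ is well defined. Choosing the smallest function compatible with the data is the shrinkage principle of \citet{djkp}, and the term $q\log(eM_j/q)$ is familiar from model selection \citep{bm}. \citet{sh} obtained simultaneous adaptation in $L^2$ and $L^\infty$ by truncating wavelet coefficients. Those two norms correspond to $q=M_j$ and $q=1$. We use the intermediate values of $q$ to bound $B_k$ without a logarithmic loss.
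\end{remark}

\section{Asymptotic Theory} \label{sec:asym}

We first find the order of the risk for Poisson processes, then its exact constant, and finally its order for a non-Poisson model.

\subsection{Minimax rate for inhomogeneous Poisson process}

Put $\gamma=1/(2\beta+1)$, so that $\beta\gamma+\gamma/2=1/2$, and let
\[
\psi_n=\Big(\frac{\log n}n\Big)^{\beta\gamma},\qquad b_{n,k}=\min\Big\{\frac k{\sqrt n},\ \sqrt k\,n^{-\beta\gamma}\Big\},\qquad \rho_{n,k}=\min\Big\{1,\ \frac{\psi_n}{\log^2n}+b_{n,k}\Big\}.
\]
The following two lemmas are proved in Appendices \ref{app:upper} and \ref{app:lower}.

\begin{lemma} \label{lem:upper}
Let $\beta\leq d$ and $\lambda\in\Hb$. With probability at least $1-Cn^{-2}$, the error $\Delta=\hat\lambda-\lambda$ of Algorithm \ref{alg:main} satisfies $\|\Delta\|_\infty\leq C\psi_n$ and
\[
A_k(\Delta)+B_k(\Delta)\leq C(\psi_n/\log^2n+b_{n,k})\quad\text{for all }k\geq1.
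\]
\end{lemma}

\begin{lemma} \label{lem:lower}
(i) For all $k\geq1$, $\Risk_{n,k}(\Hb)\geq c\min(1,b_{n,k})$. (ii) If $2\leq k\leq\sqrt n\,\psi_n/\log^2n$, then $\Risk_{n,k}(\Hb)\geq c\,\psi_n/\log^2n$.
\end{lemma}

Together they give the main theorem.

\begin{thm} \label{thm:main}
For every $\beta>0$ there are constants $c,C,n_0$ such that
\[
c\,\rho_{n,k}\leq\Risk_{n,k}(\Hb)\leq C\rho_{n,k}\qquad\text{for all }n\geq n_0\text{ and all }k\geq2.
\]
Moreover, Algorithm \ref{alg:main} with any fixed $d\geq\beta$ satisfies
\begin{equation} \label{eq:simul}
\inf_{\lambda\in\Hb}\Prob_\lambda\big(\|D_{\hat\lambda}-D_\lambda\|_{\Sk}\leq C\rho_{n,k}\text{ for all }k\geq1\big)\geq1-Cn^{-2},
\end{equation}
although it uses none of $\beta$, $L$, $a$ and $k$.
\end{thm}
\begin{proof}
Depths lie in $[0,1]$, so Lemma \ref{lem:upper} and Proposition \ref{prop:AB} give Eqn. \eqref{eq:simul}. The exceptional event adds at most $Cn^{-2}\leq C\rho_{n,k}$ to the risk. If $k\leq\sqrt n\,\psi_n/\log^2n$, the two parts of Lemma \ref{lem:lower} give the lower bound. For larger $k$ we have $b_{n,k}\geq\psi_n/\log^2n$, and part (i) is enough.
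\end{proof}

\begin{remark}
The risk tends to zero if and only if $k=o(n^{\max\{1/2,\,2\beta/(2\beta+1)\}})$. For Lipschitz intensities there are four regimes:
\[
\Risk_{n,k}(\mathcal H^1)\asymp
\begin{cases}
n^{-1/3}(\log n)^{-5/3}, & 2\leq k\leq n^{1/6}(\log n)^{-5/3},\\
k\,n^{-1/2}, & n^{1/6}(\log n)^{-5/3}\leq k\leq n^{1/3},\\
k^{1/2}n^{-1/3}, & n^{1/3}\leq k\leq n^{2/3},\\
1, & k\geq n^{2/3}.
\end{cases}
\]
\end{remark}

The depth equals $1$ when $k=0$. When $k=1$, a short interval must touch an end of the time domain, and the rate is slightly faster (see Appendix \ref{app:one}).

\begin{prop} \label{prop:one}
For every $\beta>0$, $\Risk_{n,1}(\Hb)\asymp n^{-\beta\gamma}/\log^2n$.
\end{prop}

The same tools give the rate of the histogram estimator of \citet{zmw}, and show that it needs more bins than they proposed (see Appendix \ref{app:exact}).

\begin{prop} \label{prop:hist}
Fix $\beta\leq1$, $k\geq1$ and $\eta>0$. Let $\tilde\lambda$ be the histogram with $M$ equal bins, where $n^\eta\leq M\leq n^{1-\eta}$. Then
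\[
\sup_{\lambda\in\Hb}\E\|D_{\tilde\lambda}-D_\lambda\|_{\Sk}\leq\frac C{\log^2n}\Big(M^{-\beta}+\sqrt{\frac{M\log n}n}\Big).
\]
Hence $M\asymp(n/\log n)^\gamma$ attains the minimax rate for $k\geq2$. If $M\asymp n^{1/4}$, the risk has the larger order $n^{-1/4}/\log^2n$ at every non-constant linear intensity in $\mathcal H^1$.
\end{prop}

To compare different cardinalities, \citet{qi} and \citet{zmw} weight the conditional depth by a depth of the cardinality. For a fixed $r>0$, the overall depth on $\mathbb S$ is $D^*_\lambda(\bm s)=w_\Lambda(|\bm s|)^rD_\lambda(\bm s)$. Here $\Lambda=\int_0^1\lambda$, and $w_\Lambda(k)$ is $\min\{\Prob(X\leq k),\Prob(X\geq k)\}$ divided by its maximum over $k$, with $X\sim\mathrm{Poisson}(\Lambda)$. This depth can be estimated with no restriction on the cardinality.

\begin{prop} \label{prop:overall}
The minimax risk over $\Hb$ for estimating $D^*_\lambda$ in the supremum norm on $\mathbb S$ has order $\psi_n/\log^2n$. It is attained by $w_{\hat\Lambda}^rD_{\hat\lambda}$, where $\hat\Lambda$ is the point of $[a,R]$ nearest to $N([0,1])/n$.
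\end{prop}
\begin{proof}
The normalizing maximum is at least $1/2$ and is $1$-Lipschitz in $\Lambda$. The logarithmic derivatives in $\Lambda$ of $\Prob(X\leq k)$ and $\Prob(X\geq k)$ are bounded in absolute value by $1$ and $k/a$. Also $w_\Lambda(k)\leq2R^k/k!$. Therefore $w_\Lambda(k)^r$ is Lipschitz on $[a,R]$, uniformly in $k$. On the event in Eqn. \eqref{eq:simul}, the error is at most
\[
C|\hat\Lambda-\Lambda|+C\sup_k(2R^k/k!)^r\big(\psi_n/\log^2n+k/\sqrt n\big),
\]
and $\E|\hat\Lambda-\Lambda|\leq\sqrt{R/n}$. This proves the upper bound. Conversely, take an estimator of $D_\lambda^*$ with risk $\epsilon$ and divide it by $w_{\hat\Lambda}(2)^r\geq c$. The result estimates $D_\lambda$ on $\mathbb S_2$ with risk at most $C(\epsilon+n^{-1/2})$, so Theorem \ref{thm:main} gives the lower bound.
\end{proof}

\subsection{Exact minimax constants}

For $\beta\leq1$ the risk is known to first order, even when $k$ grows polynomially.

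\begin{thm} \label{thm:exact}
Let $0<\beta\leq1$, $k\geq2$ and $\log k/\log n\to\alpha<\gamma/2$. Then
\[
\Risk_{n,k}(\Hb)\sim\frac{Lh_n^\beta}{a(\gamma-\alpha)^2\log^2n},\qquad h_n=\Big(\frac{a(\beta+1)\log n}{2\beta^2L^2n}\Big)^\gamma.
\]
In particular, $\Risk_{n,k}(\mathcal H^1)\sim9(L/a^2)^{1/3}n^{-1/3}(\log n)^{-5/3}$ for every fixed $k\geq2$.
\end{thm}

The proof is in Appendix \ref{app:exact}. Its kernel, and the device of testing many signs at once, come from \citet{kor}; see \citet{kn} for density estimation. There the constant depends on the largest value of the density. Here it depends on the smallest value of the intensity, because the depth responds to relative errors.

\citet{zmw} impose no common lower bound on the intensities, and this changes the answer. Let $\mathcal U$ be the class of all integrable $\lambda\geq0$ with $\int_0^1\lambda\geq a$. Let $\mathcal L\subset\mathcal U$ consist of its $L$-Lipschitz members with $0<\lambda\leq R$. We assume $a<\int_0^1\min(Lt,R)\,dt$, which allows members of $\mathcal L$ to be arbitrarily small on an interval.

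\begin{thm} \label{thm:free}
If $k\geq1$ and $\log k/\log n\to\alpha<1/2$, then
\[
\Risk_{n,k}(\mathcal L)\sim\Risk_{n,k}(\mathcal U)\sim\frac1{2(1-\alpha)\log n}.
\]
\end{thm}

The proof is in Appendix \ref{app:free}. Thus neither boundedness nor continuity of the intensity is needed for uniform consistency. On the other hand, the assumptions of \citet{zmw} alone yield no polynomial rate that is uniform in the intensity.

\subsection{Minimax rate for non-Poisson process}

Let $s_*(t)$ be the last event before $t$, or $0$ if there is none. An inhomogeneous Markov interval process \citep{kv} has $\lambda(t|H_t)=\mu(s_*(t),t)$. For $0<\beta\leq1$, let $\mathcal M^\beta$ be the class of such processes with $\mu:[0,1]^2\to[a,R]$ and $|\mu(z)-\mu(z')|\leq L\|z-z'\|^\beta$. The product form $\lambda_1(t)\lambda_2(t-s_*(t))$, which \citet{zmw} used without asymptotic theory, is a special case of this model.

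\begin{thm} \label{thm:markov}
For fixed $k\geq2$ and $0<\beta\leq1$,
\[
\Risk_{n,k}(\mathcal M^\beta)\asymp\frac1{\log^2n}\Big(\frac{\log n}n\Big)^{\beta/(2\beta+2)}.
\]
\end{thm}

The estimator and the proof are given in Appendix \ref{app:markov}.

\section{Summary and Future Work} \label{sec:future}

We have strengthened the consistency of the sample ILR depth to matching upper and lower bounds on its risk. For a smooth intensity bounded away from zero and few events, the risk comes from realizations with one very short inter-event time. With many events, it comes from realizations near the center. If the intensity can approach zero, it comes from intervals that contain almost no data.

Several questions remain open. We have not found the exact constant for $\beta>1$ or in the regimes governed by $b_{n,k}$. For $k=1$ our optimal estimator uses $\beta$, and the bound for the adaptive one is larger by the factor $(\log n)^{\beta\gamma}$. The lower bound of Theorem \ref{thm:markov} concerns the full Markov interval class, so the product form may allow a faster rate. Finally, the constant $\kappa$ in Algorithm \ref{alg:main} has not been calibrated on data.

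\appendix

\section{Proof of the upper bound in Lemma \ref{lem:upper}} \label{app:upper}

We use Bernstein's inequality in the following form \citep[Lemma 2.1]{vdg}. Let $X$ be the terminal value of a martingale started at $0$, with jumps bounded by $b$ and predictable variation at most $\sigma^2$. Then
\begin{equation} \label{eq:bern}
\Prob\big(|X|>\sigma\sqrt{2z}+2bz\big)\leq2e^{-z},\qquad z>0.
\end{equation}
This covers $X=n^{-1}\int f\,dN-\int f\lambda$, with $\sigma^2=n^{-1}\int f^2\lambda$ and $b=\|f\|_\infty/n$.

\paragraph{Feasibility of the truth.}
Let $Z_j=Y_j-Q_j\lambda$. For a cell $E$ of level $j\leq J$, put $\xi_E=n\int_EZ_j^2$, which is $n$ times the sum of $d$ squared coefficient errors. Since $M_j\leq n/\log n$, Eqn. \eqref{eq:bern} gives $\Prob(\xi_E>C_1z)\leq2de^{-z}$ for $z\leq3\log n$, with $C_1=C_1(d,R)$.

The variables $\zeta_E=\min(\xi_E/C_1,3\log n)$ are independent within a level and satisfy $\E e^{\zeta_E/2}\leq1+2d$. So the probability that the $\zeta_E$ of some $q$ cells of level $j$ sum to more than $u$ is at most
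\[
(eM_j/q)^q(1+2d)^qe^{-u/2}.
\]
This is at most $n^{-3}$ for $u=C_2\{q\log(eM_j/q)+\log n\}$ and a suitable $C_2=C_2(d)$. There are at most $n$ pairs $(j,q)$. There are also at most $n$ cells in total, and each is affected by the truncation with probability at most $2dn^{-3}$. Thus, for $\kappa\geq C_1C_2$, all $Q_j\lambda$ with $j\leq J$ are feasible with probability at least $1-Cn^{-2}$. We work on this event, which does not involve $k$.

\paragraph{Error at each level.}
Set $\hat f_j=0$ for $j>J$ and $\Delta_j=\hat f_j-Q_j\lambda$. The $P_j$ are uniformly bounded in supremum norm, so Taylor's formula on each bin gives $\|P_j\lambda-\lambda\|_\infty\leq C2^{-j\beta}$. By the minimality of $\hat f_j$,
\begin{equation} \label{eq:lev1}
\|\Delta_j\|_\infty\leq2\|Q_j\lambda\|_\infty\leq C2^{-j\beta}.
\end{equation}
For a union $E$ of $q$ cells of level $j$,
\begin{equation} \label{eq:lev2}
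n\int_E\Delta_j^2\leq C\{q\log(eM_j/q)+\log n\}.
\end{equation}
For $j\leq J$ this holds because both $\hat f_j$ and $Q_j\lambda$ are feasible. For $j>J$ it follows from Eqn. \eqref{eq:lev1}, since $n2^{-j(2\beta+1)}\leq C$. Taking $q=1$ and $q=M_j$ for $j\leq J$, and using Eqn. \eqref{eq:lev1} for $j>J$, we get
\[
\|\Delta_j\|_\infty\leq C\sqrt{2^j\log n/n},\qquad\|\Delta_j\|_2\leq C\sqrt{(2^j+\log n)/n}.
\]
Use these bounds up to $2^j=(n/\log n)^\gamma$ and $2^j=n^\gamma$ respectively, and Eqn. \eqref{eq:lev1} beyond. This yields
\[
\sum_j\|\Delta_j\|_\infty\leq C\psi_n,\qquad\sum_j\|\Delta_j\|_2\leq Cn^{-\beta\gamma}.
\]
In particular $\sum_j\hat f_j>0$, so $\Delta=\sum_j\Delta_j$ and $\|\Delta\|_\infty\leq C\psi_n$.

\paragraph{The seminorm $A_k$.}
If $m>n^{2\gamma/3}$, then $b_{n,k}\geq cn^{\gamma/6-\beta\gamma}$, so $A_k(\Delta)\leq C\psi_n\leq Cb_{n,k}$. Now let $m\leq n^{2\gamma/3}$. The levels with $2^j\leq n^{5\gamma/6}$ contribute at most $Cn^{-\gamma/12-\beta\gamma}\sqrt{\log n}\leq C\psi_n/\log^2n$. On the other levels $1/M_j\leq\delta$ and $\ell(1/M_j)\geq c\log n$. By Proposition \ref{prop:cancel} they also contribute at most $C\psi_n/\log^2n$.

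\paragraph{The seminorm $B_k$.}
First, $B_k(\Delta)\leq\delta^{-1/2}\|\Delta\|_2\leq C\sqrt m\,n^{-\beta\gamma}$. For a second bound, the levels with $M_j\delta\leq2$ contribute at most
\[
\delta^{-1/2}\sum_{M_j\delta\leq2}\|\Delta_j\|_2\leq C\,\frac{m+\log(2m)\sqrt{m\log n}}{\sqrt n}.
\]
If $M_j\delta>2$, then Proposition \ref{prop:cancel} and Eqn. \eqref{eq:lev2} with $q\leq2/\delta$ give
\[
B_k(\Delta_j)^2\leq\frac{Cm\{m\log(eM_j\delta)+\log n\}}{n\,M_j\delta}.
\]
As $M_j\delta$ doubles with $j$, these levels contribute at most $C(m+\sqrt{m\log n})/\sqrt n$. By Young's inequality, $\log(2m)\sqrt{m\log n}\leq Cm^{3/4}\sqrt{\log n}\leq C(m+\log^2n)$. Hence $B_k(\Delta)\leq C(m+\log^2n)/\sqrt n$. Since $\log^2n/\sqrt n\leq C\psi_n/\log^2n$, the lemma follows. \qed

\section{Proof of the lower bounds in Lemma \ref{lem:lower}} \label{app:lower}

\subsection{Testing signs} \label{app:signs}

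Let $G$ be continuous and compactly supported, with $\int G=0$ and $\|G\|_\infty\leq1$. For $\nu>0$, $0<v\leq1/2$ and $\omega\in\{-1,1\}^M$, consider
\begin{equation} \label{eq:family}
\lambda_\omega(t)=\nu\Big\{1+v\sum_{j=1}^M\omega_jG\Big(\frac{t-t_j}h\Big)\Big\},
\end{equation}
where the summands are supported in non-overlapping subintervals of $[0,1]$. Put $S=n\nu v^2h\|G\|_2^2$. We claim that under the uniform prior the Bayes error $\pi$ for one sign satisfies
\begin{equation} \label{eq:pi}
\pi\geq\tfrac12\exp\{-S/2-C(vS+\sqrt S)\}.
\end{equation}

Indeed, let $f=vG((\cdot-t_j)/h)$. Let $\Prob_\pm$ and $\mathbb Q$ be the Poisson laws on the $j$-th subinterval with intensities $n\nu(1\pm f)$ and $n\nu\sqrt{1-f^2}$. Since $\int f=0$, the log-likelihood ratio of $\Prob_+$ to $\Prob_-$ is $Z=\int\log\frac{1+f}{1-f}\,dN$, and
\[
2\pi=\int\min(d\Prob_+,d\Prob_-)=\exp\Big\{-n\nu\int\big(1-\sqrt{1-f^2}\big)\Big\}\,\E_{\mathbb Q}e^{-|Z|/2}.
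\]
The expression in braces is at least $-S/2-Cv^2S$. Also $\sqrt{1-f^2}\log\frac{1+f}{1-f}=2f+O(|f|^3)$, so $|\E_{\mathbb Q}Z|\leq CvS$, while $\mathrm{Var}_{\mathbb Q}Z\leq CS$. Jensen's inequality gives Eqn. \eqref{eq:pi}.

Under the prior, the pairs formed by a sign and the data on its subinterval are independent. Writing $d_H$ for the Hamming distance, every estimator $\hat\omega$ therefore satisfies
\begin{equation} \label{eq:signs}
\E\,d_H(\hat\omega,\omega)\geq M\pi,\qquad\Prob(\hat\omega=\omega)\leq(1-\pi)^M.
\end{equation}
Finally, every $\lambda_\omega$ has total mass $\nu$. If $z_i$ is the average of $\lambda_\omega/\nu-1$ over $I_i$, then
\begin{equation} \label{eq:Udiff}
U_{\lambda_\omega}(\bm s)=U_1(\bm s)-\sum_i\log(1+z_i).
\end{equation}

\subsection{Realizations near the center} \label{app:center}

We prove part (i) by a variant of Assouad's method \citep[Chapter 2]{tsy}. Take a smooth $\Gamma\geq0$ supported in $(0,1)$ and positive on $[1/4,3/4]$, such that $G=\Gamma'$ is bounded by $1$. Set $\nu=(a+R)/2$ and
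\[
M=\min(\lfloor m/2\rfloor,\lceil n^\gamma\rceil),\quad q=\Big\lfloor\frac m{2M}\Big\rfloor,\quad h=\frac{2q}m,\quad t_j=(j-1)h,\quad v=\epsilon\min\Big(\sqrt{\frac Mn},\frac1{\sqrt m}\Big).
\]
Then $1/2\leq Mh\leq1$ and $v\leq C\epsilon h^\beta$, so all $\lambda_\omega$ lie in $\Hb$ for small $\epsilon$. Also $S\leq R$, so $\pi\geq c$. Until $\epsilon$ is fixed, the constants do not depend on it.

Given $\omega,\omega'$, put $\sigma_j=(\omega_j-\omega_j')/2$ and $\tau=1/(2\sqrt m)$. Define $\bm s\in\Sk$ by cutting each $(t_j,t_j+h]$ into $q$ intervals of length $(1+\sigma_j\tau)/m$ followed by $q$ intervals of length $(1-\sigma_j\tau)/m$. Cut $(Mh,1]$ into intervals of length $1/m$. Then $U_1(\bm s)\leq Cm\tau^2\leq C$. As $|z_i|\leq v$, Eqn. \eqref{eq:Udiff} gives
\[
U_{\lambda_\omega}(\bm s)-U_1(\bm s)=-\sum_iz_i+O(mv^2)=\frac{\sqrt m\,vh}{1-\tau^2}\sum_j\omega_j\sigma_j\Gamma\Big(\frac{1+\sigma_j\tau}2\Big)+O(mv^2).
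\]
The same formula holds for $\lambda_{\omega'}$, with $\omega_j'$ in place of $\omega_j$. Since $\sqrt m\,v\leq\epsilon$, both values of $U$ are bounded. Subtracting, we obtain
\[
\|D_{\lambda_\omega}-D_{\lambda_{\omega'}}\|_{\Sk}\geq c\sqrt m\,v\,\frac{d_H(\omega,\omega')}M-Cmv^2.
\]

Given $\hat D$, let $\hat\omega$ minimize $\|\hat D-D_{\lambda_{\hat\omega}}\|_{\Sk}$. Then $\|D_{\lambda_{\hat\omega}}-D_{\lambda_\omega}\|_{\Sk}\leq2\|\hat D-D_{\lambda_\omega}\|_{\Sk}$. By Eqn. \eqref{eq:signs} the Bayes risk is at least $c\sqrt m\,v-Cmv^2$. For a small fixed $\epsilon$ this is at least a constant times $\min(1,\sqrt{mM/n})\asymp\min(1,b_{n,k})$. \qed

\subsection{Realizations near the boundary}

For $m\geq3$, $t\in[1/3,1/2]$ and $0<u\leq1/(6m)$, define $\bm s(t,u)\in\Sk$ as follows. One interval is $(t,t+u]$. The part $(0,t]$ is cut into $\lceil(m-1)t\rceil$ equal intervals, and $(t+u,1]$ into the remaining number of equal intervals, which is at least $\lfloor(m-1)/2\rfloor$. These $m-1$ long intervals satisfy $m|I_i|\geq c$ and $m|I_i|=1+O(1/m)$. Hence
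\begin{equation} \label{eq:Ushort}
U_1(\bm s(t,u))=\log\frac1{mu}+O(1).
\end{equation}

\begin{lemma} \label{lem:boundary}
In Eqn. \eqref{eq:family}, let $G$ be fixed, supported in an interval of length $T_0$, with $G(0)=1$. Let the $t_j$ be the points $1/3+jT_0h$, $j\geq1$, that do not exceed $1/2$. Suppose that $m\geq3$, $m^2h\to0$, $v\to0$ and $\limsup S/(2\log(1/h))<1$. If all $\lambda_\omega$ lie in $\mathcal F$, then
\[
\Risk_{n,k}(\mathcal F)\geq(1-o(1))\,v/\log^2(mh).
\]
\end{lemma}
\begin{proof}
Let $\bm s^j=\bm s(t_j,h/\log(1/h))$. On its short interval, $z_i=\omega_jv(1+o(1))$. A long interval cuts at most two bumps, and the others integrate to zero over it, so there $|z_i|\leq Cvhm$. The long intervals thus contribute $O(vhm^2)=o(v)$ to Eqn. \eqref{eq:Udiff}. Since $mh\leq\sqrt h$ eventually, Eqn. \eqref{eq:Ushort} gives $U_1(\bm s^j)\sim\log(1/(mh))$. Therefore, uniformly in $j$ and $\omega$,
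\[
D_{\lambda_\omega}(\bm s^j)-D_1(\bm s^j)=(1+o(1))\,\omega_jv/\log^2(mh).
\]
Let $\hat\omega_j$ be the sign of $\hat D(\bm s^j)-D_1(\bm s^j)$, with ties broken arbitrarily. If $\hat\omega\neq\omega$, the loss is at least $(1-o(1))v/\log^2(mh)$. By Eqn. \eqref{eq:pi}, $\pi\geq h^{1-\eta}$ for some $\eta>0$, while $M\asymp1/h$. So Eqn. \eqref{eq:signs} gives $\Prob(\hat\omega=\omega)\to0$.
\end{proof}

For part (ii) of Lemma \ref{lem:lower}, take $G$ smooth, $\nu=(a+R)/2$, $h=(\log n/n)^\gamma$ and $v=\epsilon h^\beta=\epsilon\psi_n$. For small $\epsilon$, all $\lambda_\omega$ lie in $\Hb$, and $S\leq C\epsilon^2\log n$ meets the condition of Lemma \ref{lem:boundary}. The restriction on $k$ gives $m^2h\leq C/\log^3n$, and $\log^2(mh)\leq\log^2n$. The lemma applies along every admissible sequence $k=k_n$, so the bound is uniform in $k$. \qed

\section{Proof of the rate for one event in Proposition \ref{prop:one}} \label{app:one}

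Use the positive part of $\sum_{j\leq J'}Y_j$, where $2^{J'}\asymp n^\gamma$. On the event of Appendix \ref{app:upper}, $\|Z_j\|_\infty\leq C\sqrt{2^j\log n/n}$. The error is then $\Delta=(P_{J'}\lambda-\lambda)+\sum_{j\leq J'}Z_j$, and $\|\Delta\|_\infty\leq a/2$. By the proof of Proposition \ref{prop:AB}, the loss is at most $C\sup_I|\bar\Delta_I|/\ell(|I|)^2$, where $I$ has the form $(0,t]$ or $(t,1]$. By symmetry it suffices to treat $(0,t]$. Note that $\delta$ is now a constant.

The bias is bounded by $Cn^{-\beta\gamma}$ and integrates to zero on bins of width $2^{-J'}$. As in Proposition \ref{prop:cancel}, it contributes at most $Cn^{-\beta\gamma}/\log^2n$.

For the noise, let $E_l$ be the $l$-th cell of level $j$ and $V_j=\max_ll^{-3/4}\sup_{E_l}|Z_j|$. Each coefficient has variance at most $R/n$, so $\E V_j^2\leq C(M_j/n)\sum_ll^{-3/2}\leq C2^j/n$. Only the cell containing $t$ contributes to $\int_0^tZ_j$, and its index is at most $2\max(1,tM_j)$. Hence
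\[
\frac{|\int_0^tZ_j|}{t\,\ell(t)^2}\leq\frac{2V_j\min\{1,(tM_j)^{-1/4}\}}{\ell(t)^2}\leq\frac{CV_j}{(1+j)^2},
\]
where the last step treats $t\leq M_j^{-1/2}$ and $t>M_j^{-1/2}$ separately. The expectations sum over $j\leq J'$ to at most $Cn^{-\beta\gamma}/\log^2n$.

For the lower bound, use Eqn. \eqref{eq:family} with $G$ and $\nu$ from Appendix \ref{app:center}, and with $M=1$, $t_1=0$, $h=n^{-\gamma}$, $v=\epsilon h^\beta$. Then $S\leq C$, so $\pi\geq c$. At $s_1=h/2$ we have $z_1=\pm2v\Gamma(1/2)$, $z_2=O(vh)$ and $U_1\asymp\log n$. The two depths differ by at least $cv/\log^2n$, and the Bayes risk is at least $\pi$ times their difference. \qed

\section{Proof of Proposition \ref{prop:hist} and Theorem \ref{thm:exact}} \label{app:exact}

\paragraph{A bound for linear estimators.}
Let $g(u)=(1-|u|^\beta)_+$. Consider $\tilde\lambda(t)=n^{-1}\int K(t,u)\,N(du)$, where $K$ is either the histogram kernel with bin width $h$ or the reflected kernel
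\begin{equation} \label{eq:kernel}
K(t,u)=\frac1{h\|g\|_1}\Big\{g\Big(\frac{t-u}h\Big)+g\Big(\frac{t+u}h\Big)+g\Big(\frac{t+u-2}h\Big)\Big\}.
\end{equation}
Both kernels are symmetric, integrate to one in each variable, lie between $0$ and $C/h$, and vanish for $|t-u|>h$. Assume $h\geq n^{\eta-1}$ and $m^2h\leq Cn^{-\eta}$ for a fixed $\eta>0$. Put $\Delta=\tilde\lambda-\lambda$ and $\varepsilon_n=h^\beta+\sqrt{\log n/(nh)}$. We claim that, with probability $1-O(1/n)$,
\begin{equation} \label{eq:intervals}
\|\Delta\|_\infty\leq C\varepsilon_n,\qquad|\bar\Delta_I|\leq C\varepsilon_n\sqrt{h/|I|}\quad\text{for all intervals }I.
\end{equation}

The pointwise bias is at most $Lh^\beta$. The first bound then follows from Eqn. \eqref{eq:bern} with $z=C\log n$, applied to each bin, or for the kernel \eqref{eq:kernel} to each point of a grid of mesh $n^{-3/\beta}$. In the latter case the discretization error is $O(1/n)$ when $N([0,1])\leq2Rn$, because $|K(t,u)-K(t',u)|\leq Ch^{-1-\beta}|t-t'|^\beta$.

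The second bound follows from the first if $|I|\leq2h$. Next let $I$ have endpoints in $h\mathbb Z$. The function $\int_IK(t,\cdot)\,dt$ takes values in $[0,1]$ and has integral $|I|$. By Eqn. \eqref{eq:bern}, the random part of $\int_I\Delta$ is at most $C\sqrt{|I|\log n/n}$ for all such $I$ at once. By the symmetry of $K$, the mean of $\int_I\Delta$ equals
\[
\int_I\int_{I^c}K(t,u)\{\lambda(u)-\lambda(t)\}\,du\,dt,
\]
which is at most $2Lh^{1+\beta}$ in absolute value. A general interval differs from one of these by a set of length at most $2h$. This proves Eqn. \eqref{eq:intervals}.

Now apply Proposition \ref{prop:stab} with $F=\{i:|I_i|\leq\delta\}$. The indices outside $F$ contribute at most $C\varepsilon_nm\sqrt h$. Those in $F$ with $|I_i|>h\log^6n$ contribute at most $C\varepsilon_n/\log^3n$. For the rest, $|\theta_i|\leq(1+o(1))\|\Delta/\lambda\|_\infty$ and $\ell(|I_i|)\geq(1-o(1))\log(1/(mh))$. Thus, on the event \eqref{eq:intervals},
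\begin{equation} \label{eq:linear}
\|D_{\tilde\lambda}-D_\lambda\|_{\Sk}\leq(1+o(1))\frac{\|\Delta/\lambda\|_\infty}{\log^2(mh)}+\frac{C\varepsilon_n}{\log^3n}.
\end{equation}

\paragraph{The histogram.}
Eqns. \eqref{eq:intervals} and \eqref{eq:linear} with $h=1/M$ give the upper bound in Proposition \ref{prop:hist}. Let $M\asymp n^{1/4}$ and let $\lambda$ be linear with slope $\lambda'\neq0$. Take $s_1=h/2$ and make the other $k$ intervals equal. With probability tending to one, $\bar\Delta_{I_1}=\lambda'h/4+o(h)$. By Eqn. \eqref{eq:intervals}, the averages of $\Delta$ over the other intervals and over $[0,1]$ are $O(h^{3/2})$. Hence $|U_{\tilde\lambda}-U_\lambda|\asymp h$ and $U_\lambda\asymp\log n$ at this realization, which proves the last assertion. \qed

\paragraph{Upper bound in Theorem \ref{thm:exact}.}
Use the kernel \eqref{eq:kernel} with $h=h_n$, so that $\varepsilon_n\asymp h^\beta$. Since $\|g\|_2^2=4\beta^2/((\beta+1)(2\beta+1))$, the definition of $h_n$ says that
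\begin{equation} \label{eq:balance}
nL^2h^{2\beta+1}\|g\|_2^2=2a\gamma\log n.
\end{equation}
Put $\chi=\|g\|_2^2/\|g\|_1$. The extension of $\lambda$ by reflection at $0$ and $1$ has the same H\"older constant. So the bias is everywhere at most $Lh^\beta\int|u|^\beta g(u)\,du/\|g\|_1=Lh^\beta(1-\chi)$.

For the random part, take a grid of mesh $h/\log n$. At a grid point $t\in[h,1-h]$ the variance is $(1+o(1))\lambda(t)\|g\|_2^2/(nh\|g\|_1^2)$. Apply Eqn. \eqref{eq:bern} with $z=\log(1/h)+2\log\log n$, and use Eqn. \eqref{eq:balance}. With probability $1-O(1/\log n)$, the deviation at every such point is at most
\[
(1+o(1))\,Lh^\beta\chi\sqrt{\lambda(t)/a}.
\]
There are $O(\log n)$ other grid points, and there the choice $z=2\log\log n$ gives deviations $o(h^\beta)$.

If $t'$ is the grid point nearest to $t$, then $K(t,\cdot)-K(t',\cdot)$ is bounded by $Ch^{-1}(\log n)^{-\beta}$ and has support of length at most $Ch$. The fine-grid argument used for Eqn. \eqref{eq:intervals} shows that, with probability $1-O(1/n)$, all the corresponding centered increments are $O(h^\beta(\log n)^{-\beta})$.

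Adding the bias and dividing by $\lambda(t)\geq a$, we get $\|\Delta/\lambda\|_\infty\leq(1+o(1))Lh^\beta/a$ with probability $1-o(1)$, uniformly over $\Hb$. Outside an event of probability $O(1/n)$ the same norm is at most $Ch^\beta$. Take expectations in Eqn. \eqref{eq:linear} and use $\log(1/(mh))\sim(\gamma-\alpha)\log n$.

\paragraph{Lower bound in Theorem \ref{thm:exact}.}
Fix $\epsilon\in(0,1)$, and choose $T\geq2^{1/\beta}$ with $(1-\epsilon)^{2\beta+1}(1+1/T)<1$. We apply Lemma \ref{lem:boundary} with
\[
G(u)=g(u)-T^{-1}g(u/T-3),\quad T_0=6T,\quad h=(1-\epsilon)h_n,\quad\nu=a+Lh^\beta,\quad v=Lh^\beta/\nu.
\]
Here $\int G=0$, $G(0)=1$ and $\|G\|_2^2=(1+1/T)\|g\|_2^2$. On the scale of $u$, every narrow or wide bump is bounded by $1$ and has H\"older constant at most $1$. Different bumps are at distance at least $2T-1\geq2^{1/\beta}$. So every signed sum of them has H\"older constant at most $1$, and $\lambda_\omega\in\Hb$ for large $n$.

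By Eqn. \eqref{eq:balance}, $S/(2\log(1/h))\to(1-\epsilon)^{2\beta+1}(1+1/T)<1$. Also $m^2h\to0$, because $\alpha<\gamma/2$. The lemma gives the claimed bound up to the factor $(1-\epsilon)^\beta$, and we let $\epsilon\to0$. \qed

\section{Proof of the constant in Theorem \ref{thm:free}} \label{app:free}

\paragraph{Upper bound.}
Let $D_N(\bm s)=\mathcal D(N(I_1),\dots,N(I_m))$ and $u_n=1/\log(n/(m\log^5n))$. Define $\hat D=D_N$ where $D_N\geq u_n$, and $\hat D=u_n/2$ elsewhere.

Put $\Lambda=\int_0^1\lambda$, $n'=n\Lambda\geq an$ and $p(I)=\int_I\lambda/\Lambda$. Cut $[0,1]$ into $\lceil n'\rceil$ pieces of equal mass, and apply Eqn. \eqref{eq:bern} with $z=3\log n'$ to every union of consecutive pieces. Any interval lies between two such unions whose $p$-masses differ by at most $2/n'$. So, with probability $1-O(1/n)$,
\[
\Big|\frac{N(I)}{n'}-p(I)\Big|\leq C\sqrt{\frac{p(I)\log n'}{n'}}+\frac{C\log n'}{n'}\quad\text{for all intervals }I.
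\]
This implies $|\sqrt{N(I)/n'}-\sqrt{p(I)}|\leq C\sqrt{\log n/n}$, also for $I=[0,1]$. Hence $x_i=mp(I_i)$ and $\hat x_i=mN(I_i)/N([0,1])$ satisfy
\[
|\sqrt{\hat x_i}-\sqrt{x_i}|\leq C\sqrt{m\log n/n}.
\]

Suppose $D_\lambda(\bm s)\geq u_n$. Then $\log(1/x_i)\leq1+\phi(x_i)\leq1/u_n$, so $x_i\geq m\log^5n/n$ for all $i$. It follows that $|\log(\hat x_i/x_i)|\leq C\sqrt{m\log n/(nx_i)}\leq C/\log^2n$. Proposition \ref{prop:stab} with $F=\{i:x_i\leq e^{-4}\}$ gives
\[
|D_N(\bm s)-D_\lambda(\bm s)|\leq C/\log^2n+Cm\sqrt{\log n/n}=O(1/\log^2n).
\]
Exchanging $x$ and $\hat x$ gives the same bound when $D_N(\bm s)\geq u_n$. So the error of $\hat D$ is $O(1/\log^2n)$ where $D_N\geq u_n$. Elsewhere $0\leq D_\lambda\leq u_n+O(1/\log^2n)$, and the error is at most $u_n/2+O(1/\log^2n)$. Finally, $u_n\sim1/((1-\alpha)\log n)$.

\paragraph{Lower bound.}
Choose $t_0>0$ so that $\lambda_0(t)=\min(L(t-t_0)_+,R)$ has integral at least $a$. For $0<\epsilon\leq1/n$, the intensity $\lambda_\epsilon=\max(\lambda_0,\epsilon)$ lies in $\mathcal L$. Let $s_1=t_0$, and give the other $k$ intervals equal mass under $\lambda_0$. Under $\lambda_\epsilon$ these intervals have $x_i=(1+1/k)(1+O(k\epsilon))$. Since $k^2\epsilon\to0$,
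\[
U_{\lambda_\epsilon}(\bm s)=\log(1/(m\epsilon))+O(1).
\]
Compare $\epsilon=1/(n\log n)$ with $\epsilon=e^{-n}$. The two depths at $\bm s$ differ by $(1+o(1))/((1-\alpha)\log n)$. The two pooled processes can be coupled to agree with probability at least $1-1/\log n$. Hence the average of the two risks is at least $(1-o(1))$ times half of this difference. As $\mathcal L\subset\mathcal U$, the theorem follows. \qed

\section{Proof of the non-Poisson rate in Theorem \ref{thm:markov}} \label{app:markov}

Put $h=(\log n/n)^{1/(2\beta+2)}$ and $\bar\mu(s,s')=\int_0^1\mu(s,s+z(s'-s))\,dz$. The function $\bar\mu$ is $\beta$-H\"older, and the masses in Definition \ref{def:depth} are $p_i=|I_i|\,\bar\mu(s_{i-1},s_i)$.

\paragraph{Upper bound.}
We use a conditional Nelson--Aalen estimator \citep{beran} whose window depends on the length of the interval. Call $(s,s')$ a grid pair if both points lie in $n^{-1}\mathbb Z\cap[0,1]$ and $y=s'-s\geq2h$. For such a pair put $w=h(h/y)^\gamma\leq h$, so that $\log n/(nwy)=w^{2\beta}$. Let $Y(t)$ be the number of realizations with $s_*(t)\in(s,s+w]$, and let $N'$ count the events whose predecessor lies in $(s,s+w]$. Define
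\[
\hat\mu(s,s')=\frac1{y-w}\int_{(s+w,s']}\frac{dN'(t)}{Y(t)}.
\]

For $t>s+w$, $Y(t)$ is at least the number of realizations whose last event in $[0,1]$ falls in $(s,s+w]$. Each realization has this property with probability at least $(1-e^{-aw})e^{-R}$. Since $nw\geq n^{1-\gamma}$, Chernoff's bound shows that $Y\geq cnw$ on $(s+w,1]$ for all grid pairs, with probability $1-O(1/n)$.

Insert the predictable factor $\mathbf 1\{Y(t)\geq cnw\}$ in the integral, which changes nothing on this event. The ratio of the intensity of $N'$ to $Y(t)$ is an average of values $\mu(u,t)$ with $u\in(s,s+w]$. So on this event the compensator part of $\hat\mu(s,s')$ equals $\bar\mu(s+w,s')+O(w^\beta)=\bar\mu(s,s')+O(w^\beta)$. The martingale part has jumps and predictable variation at most $C/(nwy)$. By Eqn. \eqref{eq:bern} with $z=3\log n$, it is $O(w^\beta)$ for all grid pairs, with probability $1-O(1/n)$.

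For an arbitrary pair $s<s'$, use the value of $\hat\mu$ at the nearest grid pair. That pair is at distance $O(1/n)$ if $s'-s\geq3h$, and $O(h)$ otherwise. Thus, for all $s<s'$,
\[
|\hat\mu(s,s')-\bar\mu(s,s')|\leq Ch^\beta\min\{1,(h/(s'-s))^{\beta\gamma}\}.
\]
Set $\hat D(\bm s)=\mathcal D(\bm q)$ with $q_i=|I_i|\,\hat\mu(s_{i-1},s_i)$, and $q_i=0$ if $I_i$ is empty. Since $x_i\leq C|I_i|$, Proposition \ref{prop:stab} with $F=\{i:|I_i|\leq\sqrt h\}$ bounds the loss by $Ch^\beta/\log^2n+Ch^{\beta+\beta\gamma/2}$, as required.

\paragraph{Lower bound.}
For the $M\asymp1/h$ points $t_j=1/3+3jh\leq1/2$, $j\geq1$, let
\[
\mu_j(z)=a+\epsilon\big(h^\beta-\|z-(t_j,t_j)\|^\beta\big)_+.
\]
These functions define members of $\mathcal M^\beta$ if $\epsilon\leq L$. Consider the realization $\bm s(t_j,h/2)$ of Appendix \ref{app:lower}, and compare its masses with those under $\mu\equiv a$. Under every $\mu_l$, the masses of the long intervals and the total mass change by $O(h^{1+\beta})$. The mass of the short interval does not change if $l\neq j$, and it grows by a relative amount of order $\epsilon h^\beta$ if $l=j$. By Eqn. \eqref{eq:Ushort}, the $M$ depth functions are at mutual distance at least $c\epsilon h^\beta/\log^2n$.

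The Kullback--Leibler divergence of the sample law under $\mu_j$ from that under $\mu\equiv a$ is
\[
n\,\E_j\int_0^1\Big(\mu_j\log\frac{\mu_j}a-\mu_j+a\Big)(s_*(t),t)\,dt\leq Cn\epsilon^2h^{2\beta+2}=C\epsilon^2\log n.
\]
Indeed, the integrand is at most $\epsilon^2h^{2\beta}/a$. It vanishes unless $|t-t_j|\leq h$ and the realization has an event within $h$ of $t_j$, and the latter has probability at most $2Rh$. By Fano's inequality \citep[Chapter 2]{tsy}, every rule for identifying $j$ has average error probability at least $1-(C\epsilon^2\log n+\log2)/\log M$. This is at least $1/2$ for small fixed $\epsilon$. Applying it to the rule that selects the depth function nearest to $\hat D$ proves the lower bound. \qed

\end{document}
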